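\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Sharp uniform bounds for drift estimation]{Sharp uniform bounds for drift estimation in the fractional Ornstein--Uhlenbeck process of the second kind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fractional Ornstein--Uhlenbeck process of the second kind has a drift parameter $\theta>0$ and a Hurst index $H\in(0,1)$. For fixed $\theta>1$ and $H>\frac12$, Azmoodeh and Morlanes showed that the least squares estimator of $\theta$ is consistent and asymptotically normal as the horizon $T$ grows. We determine the relative error of this estimator, and its Kolmogorov distance from the normal law, up to absolute constants for every triple $(\theta,H,T)$. This gives necessary and sufficient conditions for consistency and for asymptotic normality when the three parameters vary arbitrarily. We prove the corresponding results for a version of the estimator that can be computed from the data, and we find the limit law in two regimes where normality fails.
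\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be a fractional Brownian motion of index $H\in(0,1)$, normalized by $\E B_1^2=1$. Put $a_t=He^{t/H}$ and $Y_t=\int_0^te^{-s}\ud B_{a_s}$. Following Kaarakka and Salminen \cite{KS}, the solution of
\begin{equation}\label{langevin}
\mathrm{d}X_t=-\theta X_t\ud t+\mathrm{d}Y_t,\qquad X_0=0,\quad\theta>0,
\end{equation}
is called the fractional Ornstein--Uhlenbeck process of the second kind. The process of the first kind has $B$ in place of $Y$.

Suppose that $H$ is known and that $X$ is observed on $[0,T]$. The least squares estimator of Hu and Nualart \cite{HN} is
\begin{equation}\label{lse}
\widehat\theta_T=-\frac{\int_0^TX_t\,\delta X_t}{\int_0^TX_t^2\ud t}
=\theta-\frac{\int_0^TX_t\,\delta Y_t}{\int_0^TX_t^2\ud t},
\end{equation}
where $\delta$ is the Skorokhod integral. Azmoodeh and Morlanes \cite{AM} proved that it is weakly consistent and asymptotically normal for fixed $\theta>1$ and $H>\frac12$. They pointed out that the threshold $H=\frac34$, familiar from the first kind \cite{HN,HNZ}, plays no role in their theorem. The strongest later result we know for this estimator is due to Balde, Belfadli and Es-Sebaiy \cite{BBE}. For fixed $\theta>0$ and $H>\frac12$, they bound its Kolmogorov distance from the normal law by $C(\theta,H)/\sqrt T$ for large $T$. Moment estimators are studied in \cite{AV,DEKN,EC}, and by Sottinen and Viitasaari \cite{SV} for general Gaussian noise with stationary increments. For the first kind, Tudor and Yoshida \cite{TY} give an asymptotic expansion. All these results keep the model fixed, and their constants depend on it.

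In this paper we prove matching upper and lower bounds, with absolute constants, for all $\theta>0$, $H\in(0,1)$ and $T>0$. They contain the theorems of \cite{AM,BBE} and show exactly how far the conclusions of \cite{AM} extend. For example, if $\theta\ge1$ and $H\ge\frac78$, the distance from normality is of order $1\wedge((1-H)T)^{-1/2}$, however large $\theta$ is. If $T$ and $H$ are fixed and $\theta\to\infty$, asymptotic normality holds if and only if $H\le\frac34$, so the threshold of the first kind is present after all. For small $H$ there is a further transition, caused by the endpoints of the observation interval.

The main tool is Lemma \ref{median}: the probability that a nonnegative Gaussian quadratic form exceeds its mean falls short of $\frac12$ by at least an absolute multiple of its skewness. It leads to a two-sided Berry--Esseen bound for \eqref{lse} under \emph{any} continuous Gaussian noise (Lemma \ref{general}). The closest earlier results of this type are the optimal fourth moment theorem \cite{NP} and the third moment theorem \cite{NV}. They concern total variation and sequences in a fixed Wiener chaos, whereas \eqref{lse} is a ratio, and a lower bound in total variation gives none in Kolmogorov distance.

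Section \ref{prel} describes the process and the estimators. The theorems are stated and proved in Section \ref{main}. Three spectral computations are deferred to the appendix.

\section{Preliminaries}\label{prel}

We write $x\lesssim y$ if $x\le Cy$ with an \emph{absolute} constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The letters $c,C,C'$ denote positive absolute constants. The variables $\xi_1,\xi_2,\dots$ are independent and standard normal, with distribution function $\Phi$, and
\[
d_K(F)=\sup_{x\in\R}|\P(F\le x)-\Phi(x)|.
\]

\subsection{The process of the second kind}

The Lamperti transform $Z_t=e^{-t}B_{a_t}$, $t\in\R$, is stationary, and integration by parts gives $Y_t=Z_t-Z_0+\int_0^tZ_s\ud s$. By Lemma \ref{spectrum}, $Z$ has an exponentially decaying covariance and spectral density $g(\lambda)/(1+\lambda^2)$, where
\begin{equation}\label{g}
g(\lambda)=c_H\left|\frac{\Gamma(1-H+iH\lambda)}{\Gamma(\frac12+iH\lambda)}\right|^2
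\asymp c_H\frac{(1+H|\lambda|)^{3-2H}}{(1-H)^2+H^2\lambda^2}
\end{equation}
and $c_H=H^{2H-1}\Gamma(2H+1)\sin(\pi H)/(2\pi)$. Hence, for $\varphi\in C^1[0,T]$,
\begin{equation}\label{iso}
\E\Big|\int_0^T\varphi(t)\ud Y_t\Big|^2=\int_\R\Big|\int_0^T\varphi(t)e^{i\lambda t}\ud t\Big|^2g(\lambda)\ud\lambda .
\end{equation}
For $H>\frac12$, a change of variables in the covariance density $H(2H-1)|x-y|^{2H-2}$ of $\mathrm{d}B$ shows that $\mathrm{d}Y$ has covariance density $r(t-s)$, with
\begin{equation}\label{r}
r(t)=(2H-1)H^{2H-1}\Big(2\sinh\frac{|t|}{2H}\Big)^{2H-2}.
\end{equation}

The stationary solution of the Langevin equation is
\[
U_t=Z_t+(1-\theta)\int_0^\infty e^{-\theta s}Z_{t-s}\ud s,
\]
and $X_t=U_t-e^{-\theta t}U_0$. The covariance $r_U$ of $U$ decays exponentially. The spectral density and the variance of $U$ are
\[
f(\lambda)=\frac{g(\lambda)}{\theta^2+\lambda^2},\qquad v=\int_\R f(\lambda)\ud\lambda .
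\]
By \eqref{g},
\begin{equation}\label{doubling}
g(\lambda)\asymp g(\lambda')\quad\text{and}\quad f(\lambda)\asymp f(\lambda')\qquad\text{for }0<\lambda\le\lambda'\le4\pi\lambda .
\end{equation}
We use throughout the notation
\[
Q=\int_0^TX_t^2\ud t,\qquad R=\frac{X_T^2}{2\theta},\qquad N=Q+R .
\]
Expanding $X_t^2$ and applying Minkowski's inequality, we get
\begin{equation}\label{boundary}
\Big\|Q-\int_0^TU_t^2\ud t\Big\|_{L^2(\Omega)}+\|R\|_{L^2(\Omega)}\lesssim\frac v\theta .
\end{equation}

\subsection{The Skorokhod integral and the estimators}\label{est}

Given a partition $\Pi=(t_i)$ of $[0,T]$, let $X^\Pi$ equal $\frac12(X_{t_i}+X_{t_{i+1}})$ on $(t_i,t_{i+1}]$. These values belong to the first Wiener chaos. Therefore $\int_0^TX^\Pi\delta Y=S_\Pi-\E S_\Pi$, where
\[
S_\Pi=\sum_i\tfrac12(X_{t_i}+X_{t_{i+1}})(Y_{t_{i+1}}-Y_{t_i})=\tfrac12X_T^2+\theta\int_0^TX_t^\Pi X_t\ud t .
\]
As the mesh tends to zero, $S_\Pi\to\theta N$ in $L^2(\Omega)$. For $H\ge\frac12$ the increments of $Y$ are nonnegatively correlated. So, in the Hilbert space $\mathcal H$ of integrands of $Y$,
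\[
\E\|X^\Pi-X\|_{\mathcal H}^2\le\E Y_T^2\,\sup_t\E(X^\Pi_t-X_t)^2\to0 .
\]
Since $\delta$ is a closed operator, $\int_0^TX\,\delta Y=\theta(N-\E N)$. For $H<\frac12$ we \emph{define} the integral in \eqref{lse} as this same limit. Thus, for every $H$,
\begin{equation}\label{ratio}
\frac{\widehat\theta_T}{\theta}-1=\frac{\Delta}{Q},\qquad\Delta=\E N-N .
\end{equation}

Let $\bar X$ equal $X$ on $[0,T]$, $X_Te^{-\theta(t-T)}$ for $t>T$, and $0$ for $t<0$. Then $N=\int_0^\infty\bar X_t^2\ud t$. By \eqref{langevin}, the Fourier transform of $\bar X$ is $(\theta+i\omega)^{-1}\int_0^Te^{-i\omega t}\ud Y_t$. Plancherel's identity gives $\E N=h(\theta)$, where
\begin{equation}\label{h}
h(\vartheta)=\frac1{2\pi}\int_\R\E\Big|\int_0^Te^{-i\omega t}\ud Y_t\Big|^2\frac{\mathrm{d}\omega}{\vartheta^2+\omega^2},\qquad\vartheta>0 .
\end{equation}
By \eqref{iso}, this function is explicit and depends only on $H$ and $T$. It decreases to zero. We put $D=-\theta h'(\theta)$ and note that $0<D\le2h(\theta)$.

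Formula \eqref{ratio} shows that $\widehat\theta_T$ involves the unknown $\theta$. One can remove this dependence by solving a fixed point equation, an idea used in other models in \cite{KrS,Ma}. Here it leads to the statistic
\begin{equation}\label{star}
\theta^*_T=\sup\Big\{\vartheta>0:\ Q+\frac{X_T^2}{2\vartheta}<h(\vartheta)\Big\},\qquad\sup\emptyset=0 .
\end{equation}
It is finite almost surely, because $Q>0$.

\subsection{Gaussian quadratic forms}\label{forms}

Let $\mu_1\ge\mu_2\ge\dots\ge0$ be the eigenvalues of the covariance operator of $\bar X$ on $L^2(0,\infty)$. By the Karhunen--Lo\`eve expansion, $N$ has the law of $\sum_k\mu_k\xi_k^2$. Put
\[
s_p=\sum_k\mu_k^p,\qquad\gamma=\frac{s_3}{s_2^{3/2}},\qquad W=\frac{\Delta}{\sqrt{2s_2}} .
\]
Then $\E N=s_1$, $\E W^2=1$ and $\E W^4\le15$. The classical Berry--Esseen theorem for independent summands gives
\begin{equation}\label{BE}
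d_K(W)\lesssim\gamma .
\end{equation}
The variable $R$ is the squared coefficient of $\bar X$ along the unit vector $\sqrt{2\theta}\,e^{-\theta(t-T)}\mathbf 1_{t>T}$. Consequently
\begin{equation}\label{R}
\E R\le\mu_1,\qquad\E R^3\le15\mu_1^3 .
\end{equation}
Finally, if nonnegative operators converge in Hilbert--Schmidt norm, then their ordered eigenvalues converge in $\ell^2$ (the Hoffman--Wielandt inequality). The associated sums $\sum_k\mu_k(\xi_k^2-1)$ then converge in law.

\section{Main Results}\label{main}

From now on $\theta>0$, $H\in(0,1)$ and $T>0$ are arbitrary, and $n=\theta T$. We define three explicit rates $\varepsilon$, $\varepsilon^*$ and $\rho$. For $H\ge\frac12$, let
\[
M=1\vee\big(T(\theta\wedge(1-H))\big),\qquad\ell=1\vee\big(\theta(T\wedge1)\big),\qquad J_p=\sum_{1\le k\le\ell}k^{-p(2H-1)},
\]
\[
\varepsilon=\varepsilon^*=\frac{\sqrt{J_2}}{\sqrt M\,\ell^{2-2H}},\qquad\rho=\frac{J_3}{\sqrt M\,J_2^{3/2}} .
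\]
For $H<\frac12$, let $m=1+(\theta\wedge H^{-1})$ and
\[
\varepsilon=1\wedge\Big(\frac1{m\sqrt n}+\frac1n\Big),\quad
\varepsilon^*=1\wedge\Big(\frac1{\sqrt n}+\frac mn\Big),\quad
\rho=1\wedge\Big(\frac1{\sqrt n}+\frac{m^3}{n^{3/2}}\Big).
\]
Limits in the first two theorems are taken along an arbitrary sequence of triples $(\theta,H,T)$. A sequence along which $H$ lies on both sides of $\frac12$ is split into two subsequences. The first theorem concerns consistency.

\begin{thm}\label{T1}
For all $\theta$, $H$ and $T$,
\[
\E\Big[1\wedge\Big|\frac{\widehat\theta_T}\theta-1\Big|\Big]\asymp\varepsilon,\qquad
\E\Big[1\wedge\Big|\frac{\theta^*_T}\theta-1\Big|\Big]\asymp\varepsilon^* .
\]
For $H\ge\frac12$, each of $\widehat\theta_T/\theta$ and $\theta_T^*/\theta$ tends to $1$ in probability if and only if $M\ell^{2-2H}\to\infty$. For $H<\frac12$, the necessary and sufficient condition is $n\to\infty$ for $\widehat\theta_T$, and $n/m\to\infty$ for $\theta^*_T$.
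\end{thm}

The second theorem gives the exact order of the error in the normal approximation. Put $\widehat\sigma=\theta\sqrt{2s_2}/s_1$ and $\sigma^*=\theta\sqrt{2s_2}/D$.

\begin{thm}\label{T2}
There are absolute constants $c,C>0$ such that, for all $\theta$, $H$ and $T$,
\[
c\rho\le\inf_{\sigma>0}d_K\Big(\frac{\widehat\theta_T-\theta}\sigma\Big)\le d_K\Big(\frac{\widehat\theta_T-\theta}{\widehat\sigma}\Big)\le C\rho .
\]
The same holds with $(\theta_T^*,\sigma^*)$ in place of $(\widehat\theta_T,\widehat\sigma)$. In particular, the error of either estimator converges in law to $\mathcal N(0,1)$ under some deterministic scaling if and only if
\[
MJ_2\to\infty\quad(H\ge\tfrac12),\qquad\qquad n/m^2\to\infty\quad(H<\tfrac12).
\]
\end{thm}

The third theorem gives two non-Gaussian limits. Both occur within the range $\theta>1$, $H>\frac12$ of \cite{AM}.

\begin{thm}\label{T3}
\textup{(a)} Fix $\theta$, and let $H\to1$ and $T\to\infty$ with $(1-H)T\to b\in[0,\infty)$. Then
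\[
\widehat\theta_T\xrightarrow{\ \mathrm{law}\ }\theta\Big(\int_0^1V_t^2\ud t\Big)^{-1},
\]
where $V$ is a centered Gaussian process with covariance $e^{-b|t-s|}$.

\textup{(b)} Fix $T$ and $H\in(\frac34,1)$, and let $\theta\to\infty$. Then
\[
\theta^{1-2H}(\widehat\theta_T-\theta)\xrightarrow{\ \mathrm{law}\ }-\frac1{H\Gamma(2H)T}\sum_k\nu_k(\xi_k^2-1),
\]
where $\nu_k$ are the eigenvalues of the kernel $r(t-s)$ from \eqref{r} on $L^2(0,T)$.
\end{thm}

\begin{rmk}
Fix $\theta>0$ and $H\in(0,1)$, and let $T\to\infty$. Then $\varepsilon$ and $\rho$ are of order $T^{-1/2}$. Since $r_U$ decays exponentially, $\int_0^TU_t^2\ud t$ has variance $4\pi T\int f^2+O(1)$. By \eqref{boundary},
\[
T\widehat\sigma^2=\sigma_\infty^2+O(T^{-1/2}),\qquad\sigma_\infty^2=\frac{4\pi\theta^2}{v^2}\int_\R f(\lambda)^2\ud\lambda .
\]
So $d_K(\sqrt T(\widehat\theta_T-\theta)/\sigma_\infty)$ has exact order $T^{-1/2}$. This recovers the results of \cite{AM,BBE}, for every $H$ and with a matching lower bound.
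\end{rmk}

\begin{rmk}
Fix instead $T$ and $H$, and let $\theta\to\infty$. The order of $\rho$ is then as follows.
\[
\begin{array}{c|c|c|c|c}
H<\frac23&H=\frac23&\frac23<H<\frac34&H=\frac34&H>\frac34\\[2pt]\hline
\theta^{-1/2}&\theta^{-1/2}\log\theta&\theta^{6H-9/2}&(\log\theta)^{-3/2}&1
\end{array}
\]
\end{rmk}

The proofs of Theorems \ref{T1} and \ref{T2} rest on four lemmas. In the first we integrate along a path of steepest descent. This technique is classical for tail probabilities \cite{Da}, and a curve of the same kind is used for L\'evy processes in \cite{Kw}.

\begin{lemma}\label{median}
For every nonzero summable sequence $\mu_k\ge0$,
\[
\P\Big(\sum_k\mu_k(\xi_k^2-1)\ge0\Big)\le\frac12-c\,\frac{\sum_k\mu_k^3}{(\sum_k\mu_k^2)^{3/2}} .
\]
\end{lemma}

\begin{proof}
Call the probability $P$, and define $s_p$ and $\gamma$ as in Subsection \ref{forms}. The sum has no atoms. By truncation and scaling we may therefore assume that there are $L<\infty$ weights, all positive, and that $s_2=1$. The cumulant generating function is
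\begin{equation}\label{K}
K(z)=\sum_k\Big(-\frac12\log(1-2\mu_kz)-\mu_kz\Big)=z^2\int\frac{\Lambda(\mathrm{d}t)}{1-tz},
\end{equation}
where $\Lambda(\mathrm{d}t)=\frac12\sum_kt\,\mathbf 1_{[0,2\mu_k]}(t)\ud t$. This is a probability measure on $[0,2]$ with mean $\frac43\gamma$. The function $K$ is analytic in the upper half-plane, and the Gil-Pelaez inversion formula reads
\begin{equation}\label{GP}
P=\frac12+\frac1\pi\int_0^\infty\Im e^{K(iy)}\,\frac{\mathrm{d}y}y .
\end{equation}

\emph{Step 1: the path.} For $y>0$,
\[
\Im K(x+iy)=\sum_k\Big(\frac12\operatorname{arccot}\frac{1-2\mu_kx}{2\mu_ky}-\mu_ky\Big),
\]
where $\operatorname{arccot}$ takes values in $(0,\pi)$. As a function of $x$, this has positive derivative $\Im K'$, is negative at $0$, and tends to $L\pi/2-s_1y$ at $+\infty$. For $0<y<y^*=L\pi/(2s_1)$ it therefore has a unique zero $x(y)>0$, which is smooth in $y$. Put $z(y)=x(y)+iy$.

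As $y\uparrow y^*$ we have $x(y)\to\infty$, because $\Im K(x+iy^*)<0$ for all $x$. As $y\downarrow0$ we have $x(y)\to0$, because $y^{-1}\Im K(x+iy)\to K'(x)>0$ for every small $x>0$. The function $\tau=-K(z(y))$ is real. Differentiating the identity $\Im K(z(y))=0$, we find $\tau'=|K'|^2/\Im K'>0$. Thus $\tau$ increases from $0$ to $\infty$.

\emph{Step 2: the path near the origin.} By \eqref{K}, on the path
\[
\int\frac{2x-t|z|^2}{|1-tz|^2}\,\Lambda(\mathrm{d}t)=0 .
\]
If $|z|\le\frac18$ and $t\in[0,2]$, then $\frac34\le|1-tz|\le\frac54$ and $|(1-tz)^{-1}-1|\le\frac13$. At such points of the path,
\[
\tfrac6{25}\gamma|z|^2\le x\le|z|^2,\qquad\tfrac23|z|^2\le\tau\le\tfrac43|z|^2 .
\]
In particular, $\tau\ge\frac1{96}$ when $|z|$ first reaches $\frac18$. Let $\beta=\frac\pi2-\arg z\in(0,\frac\pi2)$, so that $\sin\beta=x/|z|$. We conclude that $\beta\to0$ as $\tau\to0$, and that
\begin{equation}\label{beta}
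\beta\gtrsim\gamma\sqrt\tau\qquad\text{for }0<\tau\le\tfrac1{100}.
\end{equation}

\emph{Step 3: change of contour.} In the first quadrant, $|e^{K(z)}|=O(|z|^{-L/2})$ as $|z|\to\infty$. Join the imaginary axis to the path by a small and a large circular arc centered at $0$. The integral of $e^{K(z)}/z$ over the large arc tends to zero. So does the integral over the small arc, whose angle is $\beta$. Cauchy's theorem and an integration by parts turn \eqref{GP} into
\[
P-\frac12=\frac1\pi\int e^{-\tau}\ud(\arg z)=-\frac1\pi\int_0^\infty\beta\,e^{-\tau}\ud\tau .
\]
Since $\beta>0$, the lemma follows from \eqref{beta}.
\end{proof}

The next two lemmas hold when $Y$ is \emph{any} continuous centered Gaussian process on $[0,T]$ that starts from $0$ and is not identically zero. The estimators are then defined by \eqref{ratio} and \eqref{star}. To treat them together, let $(u,D_0)$ stand for either
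\[
(\widehat\theta_T/\theta-1,\ s_1)\qquad\text{or}\qquad(\theta^*_T/\theta-1,\ D).
\]

\begin{lemma}\label{linear}
Almost surely:
\begin{enumerate}
\item[(i)] $1\wedge|u|\lesssim(|\Delta|+R)/D_0$;
\item[(ii)] if $|u|\le\frac12$, then $|\Delta-D_0u|\lesssim D_0u^2+R|u|$;
\item[(iii)] if $u\le0$, then $\Delta\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\widehat\theta_T$ we have $\Delta=uQ$, which gives (iii). Also $Q=s_1-\Delta-R$. If $|\Delta|+R\le s_1/2$, then $|u|\le2|\Delta|/s_1$, and this proves (i). The identity $(1+u)(\Delta-s_1u)=-s_1u^2-Ru$ proves (ii).

For $\theta_T^*$, put
\[
G(y)=h(\theta(1+y))-Q-\frac R{1+y},\qquad y>-1 .
\]
Then $G(0)=\Delta$ and $u=\sup\{y:G(y)>0\}$, with $u=-1$ if the set is empty. Continuity of $G$ gives (iii). Differentiating \eqref{h}, we obtain
\[
-\theta h'(\theta(1+y))\asymp D,\qquad\theta^2|h''(\theta(1+y))|\lesssim D\qquad(|y|\le\tfrac12).
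\]
Since $h$ is decreasing, it follows that
\begin{align*}
G(y)&\le\Delta+R-cD\,(y\wedge\tfrac12)&&(y\ge0),\\
G(y)&\ge\Delta-R+cD|y|&&(-\tfrac12\le y\le0).
\end{align*}
Hence $|u|\le(|\Delta|+R)/(cD)$ whenever the right side is less than $\frac12$, which proves (i). If $|u|\le\frac12$, then $G(u)=0$, that is,
\[
\Delta=h(\theta)-h(\theta(1+u))-\frac{Ru}{1+u}.
\]
Taylor's formula now gives (ii).
\end{proof}

\begin{lemma}\label{general}
Let $\eta=\sqrt{2s_2}/D_0$. Then $\E[1\wedge|u|]\asymp1\wedge\eta$, and
\[
\gamma\lesssim\inf_{\sigma>0}d_K(u/\sigma)\le d_K(u/\eta)\lesssim\gamma+(1\wedge\eta).
\]
For $\widehat\theta_T$ we have $\eta\le\sqrt2\,\gamma$, so that both distances are $\asymp\gamma$.
\end{lemma}

\begin{proof}
The upper bound on $\E[1\wedge|u|]$ follows from Lemma \ref{linear}(i) and \eqref{R}. The Paley--Zygmund inequality gives $\P(|W|\ge\frac12)\ge\frac3{80}$, and Markov's inequality gives $\P(R>50\sqrt{s_2})\le\frac1{50}$. So with probability at least $\frac1{100}$ we have both $|W|\ge\frac12$ and $R\le50\sqrt{s_2}$. On that event, by (ii), either $|u|>\frac12$ or $\sqrt{s_2}\lesssim|u|(D_0+\sqrt{s_2})$. In both cases $|u|\gtrsim1\wedge\eta$. This proves the first assertion.

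By (iii) and Lemma \ref{median}, $\P(u/\sigma\le0)\le\frac12-c\gamma$ for every $\sigma>0$. This is the lower bound on $d_K$.

For the upper bound we may assume that $\zeta=\gamma+\eta$ is smaller than a suitable absolute constant. By \eqref{R}, the event
\[
\Omega_0=\{W^2\le1/\zeta,\ R\le\sqrt{s_2}\}
\]
has probability at least $1-\zeta-15\gamma$. On $\Omega_0$, (i) gives $1\wedge|u|\lesssim\eta(1+|W|)\lesssim\sqrt\zeta$. Hence $|u|\le\frac12$, and (ii) yields
\[
|u/\eta-W|\lesssim u^2/\eta+|u|\lesssim\zeta(1+W^2).
\]
Fix $x\in\R$. Suppose that $\Omega_0$ occurs and that exactly one of the inequalities $u/\eta\le x$ and $W\le x$ holds. Then $|W-x|\le C\zeta(1+W^2)\le2C$, and therefore
\[
|W-x|\le(2C)\wedge\big(C'\zeta(1+x^2)\big).
\]
The standard normal measure of this interval around $x$ is $\lesssim\zeta$, uniformly in $x$. By \eqref{BE}, $W$ falls in it with probability $\lesssim\zeta$. A second use of \eqref{BE} gives $d_K(u/\eta)\lesssim\zeta$.

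The last assertion is the Cauchy--Schwarz inequality $s_2^2\le s_1s_3$.
\end{proof}

We return to the process of the second kind and evaluate the quantities in Lemma \ref{general}.

\begin{lemma}\label{rates}
For all $\theta$, $H$ and $T$,
\[
\frac{\sqrt{s_2}}{s_1}\asymp\varepsilon,\qquad1\wedge\frac{\sqrt{s_2}}D\asymp\varepsilon^*,\qquad\gamma\asymp\rho .
\]
\end{lemma}

\begin{proof}
The three ratios do not change when $g$ is multiplied by a constant, so we drop the factor $c_H$ from \eqref{g}.

\emph{Step 1: $n<1$.} Here $\varepsilon=\varepsilon^*=\rho=1$. We have
\[
\E X_t^2=\int_\R\frac{(1-e^{-\theta t})^2+4e^{-\theta t}\sin^2(\lambda t/2)}{\theta^2+\lambda^2}\,g(\lambda)\ud\lambda .
\]
For $t\le T$ the fraction is $\lesssim T^2\wedge\lambda^{-2}$. For $t=T$ it is $\gtrsim T^2$ when $|\lambda|\le\pi/T$, and $\gtrsim\lambda^{-2}\sin^2(\lambda T/2)$ otherwise. On each interval $[k\pi/T,(k+1)\pi/T]$ with $k\ge1$, the squared sine has mean $\frac12$, and $g(\lambda)/\lambda^2$ varies by a bounded factor, by \eqref{doubling}. Thus $\E X_t^2\lesssim\E X_T^2$, and $\E Q\lesssim n\,\E R$. By \eqref{R}, $s_1\lesssim\mu_1$. Hence $s_p\asymp\mu_1^p$ for $p=1,2,3$. Since $D\le2s_1$, the lemma follows in this case.

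In the remaining steps $n\ge1$, so Lemmas \ref{traces} and \ref{slope} apply.

\emph{Step 2: $H<\frac12$.} Put $q=f(\theta)$. By \eqref{g},
\[
\frac{f(\theta x)}q\asymp\Big(\frac{1+H\theta x}{1+H\theta}\Big)^{1-2H}\frac1{1+x^2},\qquad x\ge0 .
\]
This is $\lesssim(1+x)^{-1}$ everywhere, and $\asymp1$ on $[\frac12,1]$. If $H\theta\ge1$, its integral is $\asymp1+\int_1^\infty x^{-1-2H}\ud x=1+\frac1{2H}$. If $H\theta<1$, its integral is
\[
\asymp1+\int_{1/(H\theta)}^\infty(H\theta x)^{1-2H}x^{-2}\ud x=1+\frac\theta2 .
\]
In both cases $v/\theta\asymp qm$. Lemmas \ref{traces} and \ref{slope} now give
\[
s_1\asymp qnm,\qquad s_p\asymp q^p(n+m^p)\quad(p=2,3),\qquad qn\lesssim D\lesssim q(n+m).
\]
The first claim is immediate. The second follows by separating the cases $m\le n$ and $m>n$, and the third by separating $m^2\le n$ and $m^2>n$.

\emph{Step 3: $H\ge\frac12$.} Put $\kappa=1-H$, $\alpha=2H-1$ and $q=T\int_0^{1/T}f$. By \eqref{g},
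\[
g(\lambda)\asymp(\kappa^2+\lambda^2)^{-1}\quad(0\le\lambda\le1),\qquad g(\lambda)\asymp\lambda^{-\alpha}\quad(\lambda\ge1).
\]
So $g$ and $f$ are comparable to nonincreasing functions on $[0,\infty)$. It follows that $v\asymp\int_0^\theta f$ and $v/\theta\lesssim q$. Lemmas \ref{traces} and \ref{slope}, together with $D\le2s_1$, give
\begin{equation}\label{sum}
D\asymp s_1,\qquad s_p\asymp q^p+\sum_{k\ge1}f(k/T)^p\quad(p=1,2,3).
\end{equation}
It therefore suffices to prove
\begin{equation}\label{goal}
s_1\asymp qM\ell^{2\kappa},\qquad s_p\asymp q^pMJ_p\quad(p=2,3).
\end{equation}

Suppose first that $\theta\le1$, so that $\ell=1$, and let $\lambda_0=\theta\wedge\kappa$. Then $f\asymp f(0)$ on $[0,\lambda_0]$, and $f(\lambda)\lesssim f(0)/(1+\lambda^2/\lambda_0^2)$ everywhere. If $\lambda_0T\ge1$, then $q\asymp f(0)$ and the series in \eqref{sum} is $\asymp q^p\lambda_0T$. If $\lambda_0T<1$, then $q\asymp f(0)\lambda_0T$ and the series is $\lesssim q^p$. In both cases $s_p\asymp q^pM$, which is \eqref{goal}.

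Suppose next that $\theta>1$ and $T\le1$, so that $\ell=n$ and $M=1$. Since $1\le1/T\le\theta$,
\[
\theta^2q\asymp T\Big(\frac1\kappa+\frac{T^{-2\kappa}-1}{2\kappa}\Big)\asymp\frac{T^\alpha}\kappa,\qquad
\theta^2f(k/T)\asymp\frac{T^\alpha k^{-\alpha}}{1+k^2/\ell^2}.
\]
Moreover
\begin{equation}\label{J}
\sum_{k\ge1}k^{-p\alpha}(1+k^2/\ell^2)^{-p}\asymp J_p,
\end{equation}
because the terms with $k>\ell$ contribute $\lesssim\ell^{1-p\alpha}\lesssim J_p$. Hence
\begin{equation}\label{case2}
s_p\asymp q^pM\,[1+\kappa^pJ_p].
\end{equation}

Suppose finally that $\theta>1$ and $T>1$, so that $\ell=\theta$ and $M=1\vee(\kappa T)\le T$. On $[0,1]$ we have $f\asymp\theta^{-2}(\kappa^2+\lambda^2)^{-1}$. The argument of the first case shows that $\theta^2q\asymp T/(\kappa M)$, and that $q^p$ and the terms with $k\le T$ in \eqref{sum} add up to $\asymp q^pM$. By \eqref{doubling} and \eqref{J}, the other terms add up to $\asymp T\sum_{j\ge1}f(j)^p\asymp T\theta^{-2p}J_p$. Hence
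\begin{equation}\label{case3}
s_p\asymp q^pM\,[1+\kappa^p(M/T)^{p-1}J_p].
\end{equation}

It remains to evaluate the brackets in \eqref{case2} and \eqref{case3}. For $p=1$ they equal $1+\kappa J_1\asymp\ell^{2\kappa}$, since $J_1\asymp1+(\ell^{2\kappa}-1)/(2\kappa)$. For $p=2,3$ they are $\asymp J_p$. Indeed, if $\kappa\le\frac18$, then $J_p\asymp1$. If $\kappa>\frac18$, then $\kappa\asymp1$, and $M\asymp T$ in \eqref{case3}. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The two estimates follow from Lemmas \ref{general} and \ref{rates}. Convergence in probability is therefore equivalent to $\varepsilon\to0$ for $\widehat\theta_T$, and to $\varepsilon^*\to0$ for $\theta_T^*$. For $H<\frac12$ the stated criteria follow because $m\ge1$. For $H\ge\frac12$ we have $1\le J_2\lesssim\ell^{2-2H}$, since $J_2\lesssim1$ if $H\ge\frac78$, and $J_2\le J_1\lesssim\ell^{2-2H}$ otherwise. Hence
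\[
(M\ell^{2-2H})^{-1}\le\varepsilon\lesssim(M\ell^{2-2H})^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For $\widehat\theta_T$, the bounds follow from Lemmas \ref{general} and \ref{rates}, which also give $\varepsilon\lesssim\rho$. For $\theta_T^*$ we need in addition that $\varepsilon^*\lesssim\rho$. If $H\ge\frac12$, this holds because $\varepsilon^*=\varepsilon$. If $H<\frac12$, then $\rho=1$ when $m^2>n$, and $\varepsilon^*\le2n^{-1/2}\le2\rho$ when $m^2\le n$.

Convergence in law to $\mathcal N(0,1)$ is equivalent to $d_K\to0$. It thus holds under some scaling exactly when $\rho\to0$. For $H<\frac12$ this means $n/m^2\to\infty$. For $H\ge\frac12$, the inequalities $1\le J_3\le J_2$ give $(MJ_2)^{-3/2}\le\rho\le(MJ_2)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(a) Let $\kappa=1-H\le\frac12$. By \eqref{g}, the probability density $\kappa f(\kappa x)/v$ is proportional to
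\[
\left|\frac{\Gamma(2-H+iH\kappa x)}{\Gamma(\frac12+iH\kappa x)}\right|^2\frac1{(1+H^2x^2)(\theta^2+\kappa^2x^2)}\lesssim\frac{1+\theta^{-2}}{1+x^2}.
\]
By dominated convergence, this density tends in $L^1(\R)$ to the standard Cauchy density. Hence $r_U(T(t-s))/v\to e^{-b|t-s|}$ uniformly on $[0,1]^2$. All these kernels have trace one, so by Subsection \ref{forms},
\[
\frac1{Tv}\int_0^TU_t^2\ud t\xrightarrow{\ \mathrm{law}\ }\int_0^1V_t^2\ud t .
\]
By \eqref{boundary}, $Q/(Tv)$ has the same limit, and $(s_1-R)/(Tv)\to1$ in probability. It remains to note that $\widehat\theta_T=\theta(s_1-R)/Q$, by \eqref{ratio}.

(b) Since $H>\frac34$, we have $r\in L^2(\R)$. The function $\theta^2r_U$ is the convolution of $r$ with the probability density $\frac\theta2e^{-\theta|t|}$, so it tends to $r$ in $L^2(\R)$. Thus the covariance operator of $\theta U$ on $L^2(0,T)$ converges in Hilbert--Schmidt norm to the operator with kernel $r(t-s)$. Also $r(t)\sim H(2H-1)t^{2H-2}$ as $t\downarrow0$, so that
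\[
v=\frac1\theta\int_0^\infty e^{-\theta t}r(t)\ud t\sim H\Gamma(2H)\theta^{-2H}.
\]
In particular $\theta v\to0$ and $\theta^2v\to\infty$. By \eqref{boundary}, $\theta^2\Delta\to-\sum_k\nu_k(\xi_k^2-1)$ in law, and $Q/(Tv)\to1$ in probability. The claim follows from \eqref{ratio}.
\end{proof}

\begin{rmk}
For small $H$ and large $\theta$, the rate $\varepsilon$ can be much smaller than $\varepsilon^*$. This gain is not available in practice, because $\widehat\theta_T$ uses the true value of $\theta$. Our lower bounds concern the two estimators above and are not minimax bounds.
\end{rmk}

\section{Appendix}

The spectral density of the Lamperti transform is known; see \cite{NuP}. We derive it here and record a bound that is uniform in $H$.

\begin{lemma}\label{spectrum}
The covariance of $Z$ decays exponentially and equals $\int_\R e^{i\lambda t}g(\lambda)(1+\lambda^2)^{-1}\ud\lambda$. The estimate in \eqref{g} holds for all $H\in(0,1)$ and $\lambda\in\R$.
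\end{lemma}

\begin{proof}
For $t\ge0$ we have $\E Z_0Z_{Ht}=H^{2H}\chi(t)$, where
\[
\chi(t)=\cosh(Ht)-\tfrac12e^{Ht}(1-e^{-t})^{2H}=O\big(e^{-Ht}+e^{-(1-H)t}\big).
\]
For $\Re z>H$, the Beta integral gives
\[
\int_0^\infty e^{-zt}\chi(t)\ud t=\frac z{z^2-H^2}-\frac{\Gamma(2H+1)\Gamma(z-H)}{2\Gamma(z+H+1)} .
\]
By analytic continuation this also holds at $z=i\omega$, where the first term is purely imaginary. Taking real parts and using the reflection formula, we obtain
\[
\int_\R e^{-i\omega t}\chi(|t|)\ud t=\Gamma(2H+1)\sin(\pi H)\,|\Gamma(i\omega-H)|^2\,\frac{\cosh\pi\omega}\pi .
\]
The formula for $g$ follows on putting $\omega=H\lambda$, because
\[
\frac\pi{\cosh\pi\omega}=|\Gamma(\tfrac12+i\omega)|^2,\qquad|\Gamma(i\omega-H)|^2=\frac{|\Gamma(1-H+i\omega)|^2}{H^2+\omega^2}.
\]
Finally, $|\Gamma(2-H+i\omega)/\Gamma(\frac12+i\omega)|^2$ is positive and continuous in $(H,\omega)\in[0,1]\times\R$. By Stirling's formula, which is uniform in vertical strips, it is $\asymp(1+|\omega|)^{3-2H}$. Dividing by $(1-H)^2+\omega^2$ gives the estimate.
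\end{proof}

Below we write $e_T(\lambda)=\int_0^Te^{i\lambda t}\ud t$. This function satisfies $\int_\R|e_T|^2=2\pi T$ and $|e_T(\lambda)|\lesssim T/(1+T|\lambda|)$. Also $|e_T(\lambda)|\ge2T/\pi$ for $|\lambda|\le\pi/T$. The first half of the next proof is a known type of Schatten class estimate on the Paley--Wiener space; compare \cite{Pa,Ro}.

\begin{lemma}\label{traces}
If $\theta T\ge1$, then $s_1\asymp Tv$ and, for $p=1,2,3$,
\[
s_p\asymp\Big(T\int_0^{1/T}f(\lambda)\ud\lambda\Big)^p+\sum_{k\ge1}f(k/T)^p+\Big(\frac v\theta\Big)^p .
\]
\end{lemma}

\begin{proof}
Let $A$ be the covariance operator of $U$ on $L^2(0,T)$. For $k\in\mathbb Z$, put $I_k=[2\pi k/T,2\pi(k+1)/T)$ and $w_k=T\int_{I_k}f$. We claim that $\tr A^p\asymp\sum_kw_k^p$. For $p=1$ both sides equal $Tv$, so let $p\in\{2,3\}$.

Let $\omega_k$ be the midpoint of $I_k$. The functions $\varphi_k(t)=T^{-1/2}e^{i\omega_kt}$ are orthonormal, and
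\[
\langle A\varphi_k,\varphi_k\rangle=\frac1T\int_\R|e_T(\lambda-\omega_k)|^2f(\lambda)\ud\lambda\gtrsim w_k .
\]
By Jensen's inequality, $\tr A^p\ge\sum_k\langle A\varphi_k,\varphi_k\rangle^p\gtrsim\sum_kw_k^p$. For the converse, put $b_j=(1+|j|)^{-1}$. With cyclic indices,
\[
\tr A^p\le\int_{\R^p}\prod_{i=1}^pf(\lambda_i)|e_T(\lambda_i-\lambda_{i+1})|\ud\lambda
\lesssim\sum_{k_1,\dots,k_p}\prod_{i=1}^pw_{k_i}b_{k_i-k_{i+1}}\le b^{*p}(0)\sum_kw_k^p .
\]
The last step uses $\prod_iw_{k_i}\le\frac1p\sum_iw_{k_i}^p$. By Young's inequality, the convolution power satisfies $b^{*p}(0)\le\|b\|_{p/(p-1)}^p<\infty$. This proves the claim. Since $f$ is even, \eqref{doubling} shows that $\sum_kw_k^p$ is comparable to the sum of the first two terms in the statement.

It remains to show that $s_p\asymp\tr A^p+(v/\theta)^p$. For $t\ge0$,
\[
\bar X_t=U_t\mathbf 1_{t\le T}+U_Te^{-\theta(t-T)}\mathbf 1_{t>T}-U_0e^{-\theta t}.
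\]
Identify a process $F$ with the operator $\varphi\mapsto\int_0^\infty\varphi(t)F_t\ud t$ from $L^2(0,\infty)$ to $L^2(\Omega)$. The Schatten $2p$-norms of $\bar X$ and $U\mathbf 1_{[0,T]}$ are $s_p^{1/(2p)}$ and $(\tr A^p)^{1/(2p)}$. Each of the other two terms has rank one and norm $\sqrt{v/(2\theta)}$. Hence
\[
\big|s_p^{1/(2p)}-(\tr A^p)^{1/(2p)}\big|\le\sqrt{2v/\theta}.
\]
On the other hand, \eqref{R} gives $s_p^{1/p}\ge\E R\ge(1-e^{-1})^2v/(2\theta)$. These two inequalities prove the comparison. For $p=1$ it reads $s_1\asymp Tv+v/\theta\asymp Tv$.
\end{proof}

\begin{lemma}\label{slope}
If $\theta T\ge1$, then
\[
T\int_0^\theta f(\lambda)\ud\lambda\lesssim D\lesssim T\int_\R\frac{\theta^2f(\lambda)}{\theta^2+\lambda^2}\ud\lambda+\frac v\theta .
\]
\end{lemma}

\begin{proof}
By \eqref{iso} and \eqref{h}, $D=\int_\R g(\lambda)\psi(\lambda)\ud\lambda$, where
\[
\psi(\lambda)=\frac1\pi\int_\R|e_T(\lambda-\omega)|^2\frac{\theta^2}{(\theta^2+\omega^2)^2}\ud\omega\le\frac{2T}{\theta^2}.
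\]
If $|\lambda|\le\theta$, the range $|\omega-\lambda|\le1/T$ contributes $\gtrsim T/\theta^2$. Thus $\psi\asymp T/\theta^2$ on $[-\theta,\theta]$, which gives the lower bound. If $|\lambda|>\theta$, splitting the integral at $|\omega|=|\lambda|/2$ gives $\psi(\lambda)\lesssim T\theta^2\lambda^{-4}+\theta^{-1}\lambda^{-2}$. The upper bound follows.
\end{proof}

\end{document}
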